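# The memory capacity of mixed diluted simplicial Hopfield networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hopfield network on $N$ neurons has $\binom N2$ connections and, with Hebbian weights, recalls about $N/(2\ln N)$ random patterns without error. How many could it recall if the same number of connections were shared among pairs, triples and larger sets of neurons? Burns and Fukai found numerically that such mixtures help, and left their analysis open. We determine the capacity for exact recall from noisy cues, optimised over the mixture. It is $(c+o(1))N/\sqrt{\ln N}$, where $c$ is given by a linear program and tends to $\sqrt\pi/4$ as the cue weakens. In that limit the optimal mixture is unique, and spends a fraction $\pi/4$ of its connections on pairs. Mixing is necessary: connections of any single degree recall only $O(N\ln\ln N/\ln N)$ patterns. Finally, if each Hebbian weight is divided by the square root of its degree, a suitable mixture recalls linearly many patterns exactly.

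## 1 Introduction

An associative memory must hold its patterns as fixed points, and must also reach them from corrupted cues. The pairwise network of Hopfield (1982) does both, without error, for about $N/(2\ln N)$ random patterns (McEliece et al., 1987; Komlós & Paturi, 1988; Bovier, 1999). Fully connected networks of higher degree do much better (Baldi & Venkatesh, 1987; Newman, 1988; Demircigil et al., 2017), but their gain comes with a proportional increase in the number of connections.

Burns & Fukai (2023) asked what setwise connections achieve when that number is held fixed. Their *mixed diluted networks* place $\binom N2$ Hebbian weights on random simplices of several dimensions. In simulations, the best mixtures outperformed both pairwise networks and networks of a single higher degree. They left open a proof of increased capacity, and the question of how connections should be distributed among degrees.

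The closest analyses concern one degree at a time. Löwe & Vermet (2011) treat diluted pairwise networks rigorously. Sugawara & Hukushima (2026) study sparse three-body networks by the replica method. Mimura et al. (2025) derive the dynamics of dense higher-degree networks by generating functionals, and obtain a scalar recursion after neglecting a retarded self-interaction. Such a recursion is exact under extreme asymmetric dilution (Derrida et al., 1987), but our weights are symmetric and our pairwise connections are dense.

Our main contributions are:

- *We find the sharp capacity under a fixed connection budget.* It has order $N/\sqrt{\ln N}$. We identify the constant and, for weak cues, the optimal mixture.
- *We prove that mixtures beat every single degree* by a factor which grows with $N$.
- *We remove the logarithm by rescaling the weights.* A fixed factor for each degree gives exact recall of linearly many patterns under the usual update rule.

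## 2 Mixed diluted simplicial Hopfield networks

### 2.1 Model

Let $\xi^1,\dots,\xi^P$ be independent uniform patterns in $\{\pm1\}^N$. For $\sigma\subseteq[N]$, write $x_\sigma=\prod_{i\in\sigma}x_i$. A connection of *degree* $k$ is a set of $k$ neurons, that is, a $(k-1)$-simplex. Put $M=\binom N2$ and $\alpha=PN/M$.

**Mixtures.** A mixture is a probability vector $(\rho_k)_{2\le k\le D}$, which may depend on $N$. Each $k$-set $\sigma$ is connected independently with probability $p_k=\rho_kM/\binom Nk$, and $B_\sigma$ is the indicator of this event. The expected number of connections is $M$. Unconnected faces carry zero weight. Throughout, $D\le N^{o(1)}$ and $P\le N^{1+o(1)}$.

**Dynamics.** Neurons update synchronously:
$$
x_i^{t+1}=\operatorname{sgn}h_i(x^t),\qquad h_i(x)=\frac NM\sum_{\sigma\ni i}B_\sigma\gamma_{|\sigma|}w_\sigma x_{\sigma\setminus i},\qquad w_\sigma=\sum_{\mu=1}^P\xi^\mu_\sigma .
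$$
Ties are broken by any fixed rule. Unit *gains* $\gamma_k=1$ give the weights and update rule of Burns & Fukai (2023). They fix the number of connections of each degree, whereas we fix its mean.

**Definition 2.1.** Fix $m_0\in(0,1)$. The cue $x^0$ is obtained by flipping each spin of $\xi^1$ independently with probability $(1-m_0)/2$. The network *recalls* if $x^t=\xi^1$ for all $t\ge T:=\lfloor N^{1/20}\rfloor$.

We write w.h.p. for "with probability tending to one". By symmetry, recall w.h.p. means that all but a vanishing fraction of the patterns are recalled without a single error. Our constructions need only $O(\ln N)$ steps.

### 2.2 Theoretical memory capacity

Let $\Phi$ be the standard normal distribution function, $\psi=2\Phi-1$ and $\Psi=\psi^{-1}$. Call $g(m)=\sum_{k\ge2}g_km^{k-1}$ a *profile* if all $g_k\ge0$ and the series converges on $[0,1)$. Define
$$
\Lambda(m_0)=\inf\Big\{\int_0^1g:\ g\text{ a profile},\ g\ge\Psi\text{ on }[m_0,1)\Big\},\qquad c(m_0)=\frac1{\sqrt8\,\Lambda(m_0)} .
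$$
All proofs are in Appendix A.

**Theorem 2.2 (Capacity of mixed diluted networks).** *Take unit gains.*

1. *If $0<c<c(m_0)$ and $P=\lfloor cN/\sqrt{\ln N}\rfloor$, some mixture with $D=O(\sqrt{\ln N})$ recalls w.h.p. If $c<\sqrt\pi/4$, the same mixture works for every fixed $m_0$.*
2. *If $c>c(m_0)$ and $P\ge cN/\sqrt{\ln N}$, every sequence of mixtures fails to recall w.h.p.*
3. *We have $\frac{\sqrt\pi}4\le c(m_0)\le\frac{\sqrt\pi}4e^{\Psi(m_0)^2/2}$.*

Informally, the signal at overlap $m$ is $f(m)=\sum_kk\rho_km^{k-1}$ and the noise variance is $s^2=\alpha f(1)$. Stability of all $N$ spins needs $f(1)\ge s\sqrt{2\ln N}$, that is, $s\ge\alpha\sqrt{2\ln N}$. If the noise were redrawn at each step, the overlap would follow $m\mapsto\psi(f(m)/s)$, so recall would need $f\ge s\Psi$ on $[m_0,1)$. Since $\int_0^1f=1$, this forces $s\le1/\Lambda(m_0)$. The two conditions meet at $c(m_0)$. Most of the proof justifies this picture for deterministic dynamics with fixed symmetric weights, and handles the last errors, where the picture breaks down.

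**The optimal mixture.** Define a probability vector $\rho^*$ by
$$
\sum_k\rho_k^*m^k=1-e^{-\Psi(m)^2/2}=\frac\pi4m^2+\frac{\pi^2}{96}m^4+\frac{7\pi^3}{5760}m^6+\cdots .
$$

**Theorem 2.3 (Uniqueness).** *Take unit gains. For each $\epsilon>0$ there is $\delta>0$ with the following property. If $m_0<\delta$, $P\ge(\sqrt\pi/4-\delta)N/\sqrt{\ln N}$, and the probability of recall is bounded away from zero, then $\limsup_N\sum_k|\rho_k-\rho_k^*|\le\epsilon$.*

Thus about 78.5% of the connections should be edges, 10.3% tetrahedra and 3.8% 5-simplices. Odd degrees receive a vanishing share.

**Theorem 2.4 (Mixing is necessary).** *Take unit gains and fix $\epsilon>0$. A network of a single degree, which may depend on $N$, fails to recall w.h.p. if*
$$
P\ge\frac{1+\epsilon}{8\ln(1/m_0)}\cdot\frac{N\ln\ln N}{\ln N}.
$$
*A mixture with $D$ fixed fails w.h.p. if $P\ge(1+\epsilon)DN/(4\ln N)$.*

**Rescaled weights.** High-degree connections stabilise a pattern, but far from it they contribute only noise. Weakening them resolves this conflict.

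**Theorem 2.5 (Linear capacity).** *Take $\gamma_k=k^{-1/2}$. For each $m_0\in(0,1)$ and each sufficiently small $c>0$, some mixture with $D=\lceil\ln N\rceil$ recalls w.h.p. at $P=\lfloor cN\rfloor$.*

## 3 Discussion

The advantage of mixtures comes from a division of labour. Pairs amplify a weak cue, larger simplices contribute as errors become rarer, and the largest make the pattern an exact fixed point.

**Error-correcting codes.** Products of spins can be read as parity checks (Sourlas, 1989). The idea of matching a degree distribution to the inverse of a decoding map comes from irregular and fountain codes (Luby et al., 2001; Luby, 2002). Our linear program is analogous to those for Raptor codes under belief propagation (Etesami & Shokrollahi, 2006; Shirvanimoghaddam & Johnson, 2015). Here the decoder is the Hopfield rule and the noise comes from the other memories.

**Scope and extensions.** Our results are asymptotic and concern random cues. They do not predict the scores of Burns & Fukai (2023), which measure approximate recall from random states at $N=100$. The upper bounds cover random mixtures run for $N^{1/20}$ synchronous steps. Designed complexes, longer runs, asynchronous updates and the best constant in Theorem 2.5 are not treated here.

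## A Appendix

### A.1 Conventions and standard estimates

Multiplying spin $i$ by $\xi_i^1$, we assume $\xi^1=\mathbf 1$. No argument depends on the tie rule. Write $m_\mu(x)=\langle\xi^\mu,x\rangle/N$ and $\|x\|_N=\|x\|_2/\sqrt N$. Let $\Pi_V$ denote orthogonal projection onto $V$. Scalar functions and products act on vectors coordinatewise. Constants $C$ are absolute unless a dependence is indicated. A probability is *negligible* if it decays faster than every power of $N$.

Put
$$
a_k=k\rho_k\gamma_k,\quad v_k=\alpha k\rho_k\gamma_k^2,\quad f(m)=\sum_ka_km^{k-1},\quad s^2=\sum_kv_k,\quad Q=\sum_kkv_k .
$$
For a set $A$ of degrees, $h^A,f_A,s_A,Q_A$ include only degrees in $A$. Let $\bar h^A$ be the mean of $h^A$ over the connections, given the patterns, and let $\Delta^A=h^A-\bar h^A$. We assume
$$
1/\ln N\le\alpha\le N^{o(1)},\qquad 0\le\gamma_k\le N^{o(1)},\qquad a_k\le k ,
$$
as will be the case in every application. In particular, $f_A$ is $C$-Lipschitz on $[-\frac12,\frac12]$.

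Besides the inequalities of Hoeffding, Bernstein and Sudakov–Fernique, and Gaussian concentration, we use three results.

- **Vershynin (2012, Theorem 5.39).** An $N\times P$ matrix of independent uniform signs has norm at most $\sqrt N+C\sqrt P$, except with probability $2e^{-P/C}$.
- **Talagrand (1995).** A convex 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $y$ with probability at most $Ce^{-y^2/C}$.
- **Zaitsev (1987).** Given $y>0$, a sum of independent centred vectors in $\mathbb R^2$, each of norm at most $b$, can be coupled to a centred Gaussian of the same covariance so that they differ by more than $y$ with probability at most $Ce^{-y/(Cb)}$.

Let $\Xi$ be the $P\times N$ pattern matrix and $\lambda=\|\Xi\|^2/N$. Then
$$
\sum_\mu m_\mu(x)^2\le\lambda\|x\|_N^2,\qquad\Big\|\sum_\mu b_\mu\xi^\mu\Big\|_N^2\le\lambda\sum_\mu b_\mu^2. \tag{1}
$$
By Vershynin's bound and Hoeffding's inequality, the following hold w.h.p.:

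- (P1) $\lambda\le(1+C\sqrt\alpha)^2$.
- (P2) $|w_\sigma|\le2\sqrt{PD\ln N}=N^{1/2+o(1)}$ whenever $2\le|\sigma|\le D$.
- (P3) Every product of two or four distinct patterns has coordinate mean at most $N^{-0.45}$ in absolute value.

Except in Lemma A.4, we fix such patterns. For $|\tau|<k\le D$,
$$
\operatorname{avg}\{w_\sigma^2:\sigma\supset\tau,\ |\sigma|=k\}\le2\lambda P. \tag{2}
$$
Indeed, for $|\tau|=k-1$, (1) gives $\sum_{l\notin\tau}w_{\tau\cup l}^2\le\lambda NP$. Smaller $\tau$ follow by averaging.

**Lemma A.1.** *Let $z\in\{\pm1\}^n$ have mean $m$, where $n\ge N-2$, and let $\kappa_j(z)$ be the average of $z_\tau$ over $j$-sets. Suppose $\theta=1$, or $0<\theta<1$ and $|m|\theta+2D/n\le\theta^2$. Then for $1\le j\le D$,*
$$
|\kappa_j|\le\theta^j,\qquad|\kappa_j-m^j|\le j^2\theta^{j-2}/n .
$$

*Proof.* Multiplying $z_\tau$ by a uniformly chosen coordinate gives
$$
m\kappa_j=(1-j/n)\kappa_{j+1}+(j/n)\kappa_{j-1}.
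$$
The first bound is trivial for $\theta=1$ and otherwise follows by induction. The identity then gives $|\kappa_{j+1}-m\kappa_j|\le2j\theta^{j-1}/n$, and telescoping gives the second. ∎

### A.2 Local fields

**Lemma A.2 (Mean field).** *Uniformly in $A,i,x$,*
$$
\bar h_i^A(x)=\sum_\mu\xi_i^\mu f_A(m_\mu(x))+O(\alpha).
$$

*Proof.* The exact value is $\sum_\mu\xi_i^\mu\sum_{k\in A}a_k\kappa_{k-1}(z^\mu)$, where $z^\mu$ is $\xi^\mu x$ with coordinate $i$ removed. The mean of $z^\mu$ is $m_\mu+O(1/N)$. If $|m_\mu|\le1/2$, Lemma A.1 with $\theta=3/4$ bounds the error from pattern $\mu$ by $O(1/N)$. By (1), there are at most $4\lambda$ other patterns. Taking $\theta=1$, each of these contributes an error $O(D^4/N)$. ∎

**Lemma A.3 (Uniform bounds).** *W.h.p. the following hold for all sets $A=\{2,\dots,k\}$.*

*(a) For all $x$, $\ \|\Delta^A(x)\|_1/N\le C\sqrt{\lambda Q_A}+N^{-1/3}$.*

*(b) Suppose $\alpha\le1$. Let $x$ have $n=\delta N$ negative spins, where $0<\delta\le1/10$, and put*
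$$
\beta=\sqrt{(v_2+Q_A\delta)\ln(e/\delta)}+N^{-1/3}.
$$
*For every $\theta>0$, the number of $i$ with*
$$
|h_i^A(x)-h_i^A(\mathbf1)-f_A(1-2\delta)+f_A(1)|\ge\theta
$$
*is at most $Cn(\theta^{-2}+\beta/\theta)$, provided this quantity is less than $n$.*

*Proof.* (a) For $y\in\{\pm1\}^N$, the quantity $\langle y,\Delta^A(x)\rangle$ is a sum of independent centred terms, one for each $\sigma$. By (P2), each is at most $N^{-1/2+o(1)}$ in absolute value. By (2), the variance is at most $2\lambda NQ_A$. Apply Bernstein's inequality and a union bound over $x,y,A$.

(b) Let $y\in\{0,\pm1\}^N$ have at most $n$ nonzero entries. Let $I$ be the union of its support and the negative spins of $x$. In $\langle y,\Delta^A(x)-\Delta^A(\mathbf1)\rangle$, the set $\sigma$ carries the factor
$$
c_\sigma=\sum_{i\in\sigma}y_i(x_{\sigma\setminus i}-1).
$$
This vanishes unless $|\sigma\cap I|\ge2$, so $c_\sigma^2\le16\binom{|\sigma\cap I|}2$. Apply (2) to pairs in $I$ for degrees $k\ge3$, and to single elements of $I$ for $k=2$. The variance is at most $Cn(v_2+Q_A\delta)$.

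There are at most $e^{Cn\ln(e/\delta)}$ pairs $(x,y)$. For each $n$ and $A$, Bernstein's inequality therefore bounds all these inner products by $Cn\beta$, except with probability $N^{-3}$. Hence any $n$ coordinates of $\Delta^A(x)-\Delta^A(\mathbf1)$ have absolute sum at most $Cn\beta$. Under the proviso, at most $Cn\beta/\theta$ coordinates reach $\theta/3$ in absolute value.

By Lemma A.2, what remains is $O(\alpha)$ plus
$$
\sum_{\mu\ge2}\xi^\mu\big[f_A(m_\mu(x))-f_A(m_\mu(\mathbf1))\big].
$$
The proviso makes the $O(\alpha)$ term smaller than $\theta/3$. The overlaps in the sum lie in $[-\frac12,\frac12]$, so two applications of (1) bound its squared Euclidean norm by $Cn$. At most $Cn/\theta^2$ of its coordinates reach $\theta/3$. ∎

The next lemma extends the stability calculation of McEliece et al. (1987).

**Lemma A.4 (Fields at the pattern).**

*(a) Fix $A$ and $\theta>0$. Except with probability $O(N^{-1/15})$, the fraction of $i$ with $|h_i^A(\mathbf1)-f_A(1)|\ge\theta+1$ is at most $2\Phi(-\theta/s_A)+2N^{-1/20}$.*

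*(b) W.h.p., $\min_ih_i(\mathbf1)\ge f(1)-s\sqrt{2\ln N}-1$.*

*(c) If $s\ge N^{-o(1)}$ and $f(1)\le s\sqrt{(2-\epsilon)\ln N}$ for a fixed $\epsilon>0$, then w.h.p. $\mathbf1$ is not a fixed point.*

*Proof.* Write $h_i^A(\mathbf1)=\sum_\mu X_i^\mu$, where $X_i^\mu$ is the contribution of pattern $\mu$. Fix $i\ne j$. Given the connections, the pairs $(X_i^\mu,X_j^\mu)$ with $\mu\ge2$ are independent, and each coordinate is symmetric. Their covariance entries are
$$
(N/M)^2\sum_{\sigma\ni l,l',\ |\sigma|\in A}B_\sigma\gamma_{|\sigma|}^2,\qquad l,l'\in\{i,j\}.
$$
By Bernstein's inequality, outside a negligible event, $X_i^1$ and $X_j^1$ equal $f_A(1)+O(N^{-0.4})$ and the sum of these covariance matrices is $s_A^2\mathrm{Id}+O(N^{-0.4})$.

For $\mu\ge2$, we also have $|X_i^\mu|\le N^{-0.4}$ outside a negligible event. To see this, fix $\xi^\mu$ with mean at most $N^{-0.45}$ in absolute value. Lemma A.1 bounds the conditional mean of $X_i^\mu$ by $N^{-0.45+o(1)}$, and Bernstein's inequality bounds its fluctuation. By Markov's inequality, the exceptional probability is still negligible given the connections, for all but a negligible set of connections.

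Truncate at $N^{-0.4}$ and apply Zaitsev's theorem with $y=N^{-0.3}$. Covariances which differ by $O(N^{-0.4})$ have square roots which differ by $O(N^{-0.2})$. So, outside a negligible event, $(h_i^A(\mathbf1),h_j^A(\mathbf1))$ can be coupled within $N^{-1/6}$ of two independent $\mathcal N(f_A(1),s_A^2)$ variables.

For (a), average over $i$ a 1-Lipschitz cut-off between deviations $\theta$ and $\theta+1$. The average has variance $O(N^{-1/6})$, and Chebyshev's inequality applies. Part (b) is a union bound. In (c), the events $\{h_i(\mathbf1)<0\}$ have probability $(1+o(1))\Phi(-f(1)/s)\ge N^{-1+\epsilon/3}$. Their pairwise probabilities factorise up to a factor $1+o(1)$. By the second moment method, one of them occurs w.h.p. ∎

### A.3 High-degree connections act as a heat bath

Let $V_t=\operatorname{span}(x^0,\dots,x^{t-1})$. Call $x^t$ *$r$-fresh* if $\|\Pi_{V_t}x^t\|_N\le r$. For a set $H$ of degrees, all at least 10, put
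$$
\tilde h(x)=h^{H^c}(x)+\bar h^H(x),\qquad u(x)=\psi\big(\tilde h(x)/s_H\big).
$$
Thus $u(x)$ would be the mean of the next state if $\Delta^H$ were independent Gaussian noise of variance $s_H^2$.

**Proposition A.5.** *Let $0<r<1$ and $\epsilon\le1/2$ satisfy $\min(\epsilon,s_H)\ge N^{-o(1)}$ and*
$$
\sum_{k\in H}\sqrt{v_k}\,k^3r^{k-3}\le\epsilon s_H. \tag{3}
$$
*Let $W$ be a subspace determined by the patterns. W.h.p., for every $t<T$ such that $x^0,\dots,x^t$ are $r$-fresh,*
$$
\big\|\Pi_{W+V_{t+1}}(x^{t+1}-u(x^t))\big\|_N\le\sqrt{\dim W/N}+C\epsilon. \tag{4}
$$
*This holds simultaneously for $N^{O(1)}$ prescribed choices of $(H,r,\epsilon,W)$ which satisfy the hypotheses uniformly.*

We use Gaussian conditioning in the manner of Bolthausen (2014) and Bayati & Montanari (2011), together with a multiplicative Lindeberg comparison. For related comparisons, see Sen (2018) on hypergraphs and Dembo et al. (2021) on dynamics.

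*Proof.* Replace every $B_\sigma$ with $|\sigma|\ge10$ by a Poisson variable of the same mean. This is done once, and costs at most $M^2/\binom N{10}=o(1)$ in total variation. Fix the cue and the connections with degrees outside $H$, so that $\tilde h$ is a deterministic function. We show that the failure probability is at most $\exp(-N^{1-o(1)})$, which permits the union bound.

**Step 1: a Gaussian field with nearly the same covariance.** Let $\Gamma_k$ be independent tensors with independent standard normal entries, and set
$$
U(y)=\sum_{k\in H}\sqrt{v_k/k}\;N^{(1-k)/2}\langle\Gamma_k,y^{\otimes k}\rangle,\qquad G=\nabla U,\qquad\zeta(q)=\sum_{k\in H}\frac{v_k}kq^k .
$$
For spin vectors $x,y$ with $q=\langle x,y\rangle/N$,
$$
\mathbb E\,G_i(x)G_j(y)=\zeta'(q)1_{i=j}+\zeta''(q)y_ix_j/N .
$$
We claim that
$$
\sum_{i,j}\big|\mathbb E\,\Delta_i^H(x)\Delta_j^H(y)-\mathbb E\,G_i(x)G_j(y)\big|\le\sqrt N. \tag{5}
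$$
Put $z=xy$ and $\tau=\{i,j\}$. Degree $k$ contributes $v_kR$ to the first covariance if $i=j$, and $v_k\frac{k-1}{N-1}y_ix_jR$ otherwise, where
$$
R=\frac1P\operatorname{avg}_{\sigma\supset\tau}\,w_\sigma^2z_{\sigma\setminus\tau}=\frac1P\sum_{\mu,\nu}\xi_\tau^\mu\xi_\tau^\nu\,\kappa_{k-|\tau|}\big((\xi^\mu\xi^\nu z)|_{\tau^c}\big).
$$
The terms $\mu=\nu$ give $q^{k-|\tau|}+O(D^2/N)$.

Suppose $n$ pairs $\mu<\nu$ have $|\langle\xi^\mu\xi^\nu,z\rangle|\ge N^{0.8}$. Add these vectors with matching signs. Cauchy–Schwarz and (P3) give $n^2N^{-0.4}\le n+n^2N^{-0.45}$, so $n\le2N^{0.4}$. Every other term with $\mu\ne\nu$ is at most $(2N^{-0.2})^8$ in absolute value, by Lemma A.1. Hence $|R-q^{k-|\tau|}|\le N^{-0.6+o(1)}$, which proves (5).

**Step 2: comparing one trajectory.** Let
$$
\chi(y)=\frac{N+1}{N+\exp(-N^{0.1}y)} .
$$
Then $\chi\le1+1/N$ everywhere, $\chi\ge1$ on $[0,\infty)$, and $\chi(y)\le1/N$ for $y\le-2N^{-0.1}\ln N$. Also $|\chi^{(j)}|\le N^{0.1j}\chi$ for $j\le3$.

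Fix a sequence $\mathbf x=(x^0,\dots,x^{t+1})$ with $t<T$. For an array $Y$, put
$$
F(Y)=\prod_{j\le t}\prod_i\chi(x_i^{j+1}Y_{ij}).
$$
Regard fields as arrays by evaluating them at $x^0,\dots,x^t$. The probability that the network follows $\mathbf x$ is at most $\mathbb EF(\tilde h+\Delta^H)$. We claim that
$$
\mathbb EF(\tilde h+\Delta^H)\le\exp(N^{0.95+o(1)})\,\mathbb EF(\tilde h+G). \tag{6}
$$

Let $J_\sigma$ be the array contributed by one copy of $\sigma$. By (P2), $\|J_\sigma\|_1\le N^{-0.45+o(1)}$. Take independent Poisson processes $B_\sigma(\cdot)$ of rates $p_{|\sigma|}$, for $|\sigma|\in H$. For $0\le b\le1$, set
$$
Y_b=\tilde h+\sum_\sigma\big(B_\sigma(b)-bp_{|\sigma|}\big)J_\sigma+\sqrt{1-b}\,G .
$$
Then
$$
\frac d{db}\mathbb EF(Y_b)=\sum_\sigma p_{|\sigma|}\,\mathbb E\big[F(Y_b+J_\sigma)-F(Y_b)-\langle\nabla F(Y_b),J_\sigma\rangle\big]-\tfrac12\mathbb E\langle\operatorname{Cov}G,\nabla^2F(Y_b)\rangle .
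$$
Every partial derivative of order $j\le3$ is bounded by $N^{0.1j}F$. In particular, $F$ changes by a bounded factor along each jump. Expand the bracket to second order. By (5), the second-order terms cancel up to $N^{0.2}T^2\sqrt N\,\mathbb EF(Y_b)$. The remainders total at most $MN^{-1.05+o(1)}\mathbb EF(Y_b)$. Thus $|\frac d{db}\ln\mathbb EF(Y_b)|\le N^{0.95+o(1)}$, proving (6).

**Step 3: the Gaussian dynamics.** Consider an auxiliary process with field $Y=\tilde h(x^t)+G(x^t)$. It chooses the spins $x_i^{t+1}=\pm1$ independently, with probabilities proportional to $\chi(\pm Y_i)$.

Let $\mathcal L(V)$ be spanned by the product tensors having at most one factor in $V^\perp$ and all others in $V$. These spaces increase with $V$. The projections of the $\Gamma_k$ onto $\mathcal L(V)$ determine $G$ on $V$. Let $\mathcal F_t$ record $x^0,\dots,x^t$ and the projections onto $\mathcal L(V_t)$. Since $V_{t+1}$ is $\mathcal F_t$-measurable, induction shows that the unrevealed components remain standard Gaussian given $\mathcal F_t$.

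Suppose $x=x^t$ is $r$-fresh. Write $\Pi=\Pi_{V_t}$, $x'=\Pi x$, $x''=x-x'$ and $q=\|x'\|_N^2\le r^2$. The revealed part of $U(y)$ is $U(\Pi y)+\langle\nabla U(\Pi y),y-\Pi y\rangle$, so
$$
\mathbb E[G(x)\mid\mathcal F_t]=\nabla U(x')+\Pi\nabla^2U(x')x''. \tag{7}
$$
By Sudakov–Fernique, the norm of $\Gamma_k$ as a multilinear form has mean at most $k\sqrt N$. By concentration, these norms are at most $2k\sqrt N$ for all $k\in H$, except with probability $e^{-N}$. On this event, (3) bounds the $\|\cdot\|_N$-norm of (7) by $2\epsilon s_H$.

For fixed $V_t$ and $x$, the covariance of (7) is
$$
\zeta'\mathrm{Id}+(1-q)\zeta''\Pi+\frac1N\Big[\big(\zeta''+(1-q)\zeta'''\big)x'x'^\top+\zeta''\big(x'x''^\top+x''x'^\top\big)\Big],
$$
with derivatives evaluated at $q$. Its norm is at most $\zeta'+4\zeta''+\zeta'''\le\epsilon^2s_H^2$, by (3). Subtracting it from the total covariance shows that $\Sigma=\operatorname{Cov}(G(x)\mid\mathcal F_t)$ satisfies
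$$
(1-\epsilon^2)s_H^2\mathrm{Id}\preceq\Sigma\preceq s_H^2(\mathrm{Id}+Dxx^\top/N).
$$
Put $s'=s_H\sqrt{1-\epsilon^2}$. The positive semidefinite matrix $\Sigma-s'^2\mathrm{Id}$ has trace at most $s_H^2(\epsilon^2N+D)$ and norm at most $s_H^2(1+D)$. Given $\mathcal F_t$, we can therefore write
$$
G(x)=e+s'Z,
$$
with $Z$ standard Gaussian and independent of $e$. By the bound on (7) and Gaussian concentration, $\|e\|_N\le5\epsilon s_H$ outside an event of total probability $\exp(-N^{1-o(1)})$.

Given $\mathcal F_t$ and $e$, the $Y_i$ are independent, and
$$
\mathbb P\big(|Y_i|\le2N^{-0.1}\ln N\mid\mathcal F_t,e\big)\le N^{-0.1+o(1)}. \tag{8}
$$
The new spins are therefore independent, with means within $N^{-0.1+o(1)}$ of $\psi((\tilde h_i+e_i)/s')$. When $\|e\|_N\le5\epsilon s_H$, this vector of means is within $C\epsilon$ of $u(x)$ in $\|\cdot\|_N$. The centred spins, projected onto $W+V_{t+1}$, have expected squared Euclidean norm at most $\dim W+T$. Talagrand's inequality now gives (4), except with probability $\exp(-N^{1-o(1)})$.

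**Step 4: summing over trajectories.** Call $\mathbf x$ *bad* if $x^0,\dots,x^t$ are $r$-fresh and (4) first fails at step $t$. This depends only on $\mathbf x$. By Step 3, the auxiliary process begins with a bad sequence with probability at most $\exp(-N^{1-o(1)})$.

In that process, let $\Omega$ be the product of the normalising factors $\chi(Y_i)+\chi(-Y_i)$ over all $i$ and all $t<T$ for which $x^0,\dots,x^t$ are $r$-fresh. Each factor lies in $[1,3]$, and is at most $1+2/N$ outside the event in (8). Successive conditioning gives
$$
\mathbb E\,\Omega^2\le(1+N^{-0.1+o(1)})^{NT}\le\exp(N^{0.95+o(1)}).
$$
By Cauchy–Schwarz,
$$
\sum_{\mathbf x\text{ bad}}\mathbb EF(\tilde h+G)\le\mathbb E[\Omega\,1_{\rm bad}]\le\exp(-N^{1-o(1)}).
$$
Inequality (6) transfers this bound to the network. ∎

### A.4 When recall fails

**Proposition A.6.** *Take unit gains, with $f(1)\to\infty$ and $f(1)\ge\alpha\ln N$. Suppose there are fixed $m_0<r<r'<1$ with $\limsup f(r')/s<\Psi(r)$. Then w.h.p. $|m_1(x^t)|\le r$ for all $t\le T$.*

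*Proof.* Since $s^2=\alpha f(1)$, we have $\sqrt\alpha+\alpha=o(s)$. Take $H=\{k\ge10\}$. Then $s_H\sim s$, and (3) holds with $\epsilon=C_rf(1)^{-1/2}\to0$. By Lemmas A.2 and A.3(a), and because $\psi$ is bounded and Lipschitz,
$$
\sup_x\|u(x)-\psi(b(x)/s_H)\|_N\to0,\qquad\text{where }b(x)=\sum_\mu\xi^\mu f(m_\mu(x)).
$$
Computing the Gaussian measure of a square in polar coordinates gives
$$
\psi(\sqrt y)^2=1-\frac4\pi\int_0^{\pi/4}e^{-y/(2\cos^2\phi)}\,d\phi,
$$
which is concave in $y\ge0$. Jensen's inequality yields, uniformly in $x$,
$$
\|u(x)\|_N\le\psi\big(\|b(x)\|_N/s_H\big)+o(1). \tag{9}
$$
By passing to subsequences, it suffices to consider two cases.

*Case 1: $\alpha\to0$.* Let $W$ be the span of the patterns, so $\dim W=o(N)$ and $\lambda\to1$. We prove by induction that $\|\Pi_{W+V_t}x^t\|_N\le r$. This gives both freshness and the claim. It holds w.h.p. at $t=0$, since $\mathbb E\|\Pi_W(x^0-m_0\mathbf1)\|_2^2\le P$.

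If it holds at time $t$, then (1) gives $\sum_\mu m_\mu^2\le\lambda r^2\le r'^2$. Since $|f(y)|\le|y|f(r')/r'$ for $|y|\le r'$, we get $\|b(x^t)\|_N\le\sqrt\lambda f(r')$. By (9), $\|u(x^t)\|_N$ is below $r$ by a fixed amount. Now (4) completes the induction.

*Case 2: $\alpha$ is bounded below.* Then $\lambda=O(\alpha)=o(s)$. We prove by induction that $x^t$ is $r$-fresh and $\max_\mu|m_\mu(x^t)|\le r$. This holds w.h.p. at $t=0$. At time $t$, it gives $\|b(x^t)\|_N\le C_r\lambda=o(s)$, so $\|u(x^t)\|_N=o(1)$. Apply (4) with $W=\operatorname{span}(\xi^\mu)$ for each $\mu$. ∎

### A.5 When recall succeeds

For a profile $g$, write $g_{<D}(m)=\sum_{k<D}g_km^{k-1}$.

**Proposition A.7.** *Fix $m_0$, constants $s_0,c_0>0$, and a profile $g$ with $g>\Psi$ on $[m_0,1)$ and $g(m)/\Psi(m)\to1.05$ as $m\to1$. There is $\eta>0$ with the following property. Suppose $D\to\infty$, $L=\lceil D^{3/4}\rceil$, and for large $N$:*

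- *(R1) $f(m)=s_0g_{<D}(m)+L^{1/5}m^{L-1}+a_Dm^{D-1}$;*
- *(R2) each of $\alpha$, $|v_D-s_0^2|$ and $\sum_{k<D}v_k$ is at most $\eta$;*
- *(R3) $\sum_{l\le k}lv_l\le k^{0.7}$ for all $k<D$;*
- *(R4) $f(1)\ge(1+c_0)s\sqrt{2\ln N}$.*

*Then w.h.p. the network recalls, within $O(\ln N)$ steps.*

*Proof.* Let $\delta_t$ be the fraction of negative spins in $x^t$. We choose a small constant $\delta_0$ first, then a small $\eta$, and then take $N$ large. We use Lemma A.4(a) for only $N^{o(1)}$ pairs $(A,\theta)$, and Proposition A.5 for at most $N$ choices. So w.h.p. all their conclusions hold together.

**Stage 1: reaching $\delta_0$.** Define $\bar m_0=m_0$ and $\bar m_{t+1}=\psi(g(\bar m_t))$. This sequence increases to 1. Fix $t_0$ with $\bar\delta=(1-\bar m_{t_0})/2<\delta_0/2$.

Apply Proposition A.5 with $H=\{k\ge10\}$, $r=1-\bar\delta$, and $W$ the span of the patterns. By (R2) and $D\to\infty$, (3) holds with $\epsilon=C_{r,s_0}\sqrt\eta$. Write $o_\eta(1)$ for quantities which vanish when $N\to\infty$ and then $\eta\to0$. We claim that
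$$
\|\Pi_{W+V_t}(x^t-\bar m_t\mathbf1)\|_N=o_\eta(1)\qquad(t\le t_0).
$$
At $t=0$ this follows from Talagrand's inequality. Suppose it holds up to time $t$. Then these states are $r$-fresh, and $m_1(x^t)=\bar m_t+o_\eta(1)$. Since $\sum_{\mu\ge2}m_\mu(\mathbf1)^2\le\lambda-1$, (1) also gives $\sum_{\mu\ge2}m_\mu(x^t)^2=o_\eta(1)$.

Now $f\to s_0g$ locally uniformly on $(-1,1)$, and $s_H=s_0+o_\eta(1)$. Lemmas A.2 and A.3(a), with (1), give $\|u(x^t)-\bar m_{t+1}\mathbf1\|_N=o_\eta(1)$. Inequality (4) proves the claim at time $t+1$.

For small $\eta$ we obtain $\delta_{t_0}\le2\bar\delta<\delta_0$. Since $(2\bar\delta)^{5/4}\le\bar\delta$, the following holds at $t=t_0$:
$$
x^0,\dots,x^t\text{ are }(1-\delta_t^{5/4})\text{-fresh}. \tag{10}
$$

**Stage 2: reaching $\ln D/(200L)$.** Suppose (10) holds and $\delta=\delta_t\in[1/L,\delta_0]$. Put $m=1-2\delta$ and $z=\Psi(m)$, so that $z\sim\sqrt{2\ln(1/\delta)}$ as $\delta\to0$. Take
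$$
H=\{k\ge\delta^{-1.3}\},\quad A=H^c,\quad r=1-\delta^{5/4},\quad\epsilon=\delta^2,\quad W=\operatorname{span}(\mathbf1).
$$
Since $L^{1.3}<D$, we have $D\in H$. Hence $|s_H^2-s_0^2|\le2\eta$, $s_A^2\le\eta$ and $Q_A\le\delta^{-0.91}$. Condition (3) holds for small $\delta_0$, because $\sqrt{v_k}\le s_H$ and $1.3>5/4$.

For $|y|\le1/2$ we have $|f_H(y)|\le Cy^2$. So Lemma A.2 and (1) give $\bar h_i^H(x^t)=f_H(m)+O(1)$. Apply Lemmas A.3(b) and A.4(a) to $A$, with $\theta=\lfloor0.01s_0z\rfloor$. They give
$$
|\tilde h_i(x^t)-f(m)|\le0.02s_0z+C \tag{11}
$$
outside a set of neurons whose fraction is at most
$$
C\delta(\theta^{-2}+\beta/\theta)+2\Phi(-\theta/\sqrt\eta)+2N^{-1/20}.
$$
Here $\beta/\theta\le C_{s_0}\sqrt{\eta+\delta^{0.09}}+o(1)$. For small $\delta_0$ and $\eta$, the exceptional fraction is at most $\delta/400$.

Since $m\le(1-\delta)^2$, we have
$$
g(m)-g_{<D}(m)\le(1-\delta)^{D-1}g(1-\delta)=o(1).
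$$
Thus (11) implies $\tilde h_i\ge1.02s_Hz$. By (4),
$$
\delta_{t+1}\le\delta/400+\Phi(-1.02z)+C\delta^2\le\delta/200 .
$$
If $\delta<\ln D/L$, this ends the stage.

Otherwise the last two terms of (R1) are $o(1)$ at $m$, so (11) also implies $|\tilde h_i|\le1.1s_Hz$. This holds for at least half the neurons. Hence
$$
\|u(x^t)\|_N^2\le1-\Phi(-1.1z)\le1-\delta^{1.22}.
$$
By (4), $x^{t+1}$ is $(1-\delta^{5/4})$-fresh. Since $\delta_{t+1}\le\delta$, (10) holds at time $t+1$, and we may repeat the argument.

**Stage 3: removing the last errors.** Freshness is no longer needed. Let $x$ be any state with error fraction $0<\delta\le\ln D/(200L)$. We apply Lemma A.3(b) to the whole network, for which $Q\le Ds^2=O(D)$.

If $\delta\ge D^{-2}$, then
$$
f(1-2\delta)\ge L^{1/5}(1-2\delta)^L\ge D^{0.14-o(1)},\qquad\beta\le D^{0.125+o(1)}.
$$
Lemmas A.3(b) and A.4(a), with $\theta=D^{0.13}$, show that all but $o(\delta N)$ fields are positive.

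If $\delta<D^{-2}$, then $f(1)-f(1-2\delta)\le2D\delta f(1)=o(f(1))$. By (R4) and Lemma A.4(b), $\min_ih_i(\mathbf1)\ge c_1f(1)$, where $c_1=c_0/(2+2c_0)$. Take $\theta=c_1f(1)/2$. Since $\beta\le\sqrt{(\eta+o(1))\ln(eN)}$, we have $\beta/\theta\le C_{s_0,c_0}\sqrt\eta+o(1)$. For small $\eta$, at most $\delta N/2$ fields fail to be positive.

In both ranges the number of errors at least halves. It reaches zero in $O(\ln N)$ steps, and $\mathbf1$ is a fixed point because all its fields are positive. ∎

### A.6 Proofs of the main statements

We have $\Psi(0)=0$ and $\Psi'=\sqrt{\pi/2}\,e^{\Psi^2/2}$. So all derivatives of $\Psi$ are nonnegative on $[0,1)$, and $\Psi$ is a profile by Bernstein's theorem on absolutely monotone functions. Moreover,
$$
\int_0^m\Psi=\sqrt{2/\pi}\,\big(1-e^{-\Psi(m)^2/2}\big). \tag{12}
$$
A profile with $g=O(\Psi)$ near 1 satisfies
$$
\sum_{l\le k}g_l\le e\,g(1-1/k)=O(\sqrt{\ln k}). \tag{13}
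$$

**Proof of Theorem 2.2(3).** We have $\int_{m_0}^1\Psi\le\Lambda(m_0)\le\int_0^1\Psi$. Now use (12). ∎

**Proof of Theorem 2.2(1).** Choose $s_0>\sqrt8\,c$ and a profile $g^0\ge\Psi$ on $[m_0,1)$ with $s_0\int_0^1g^0<1$. Set
$$
g=(1+\epsilon)g^0_{<J'}+1.05(\Psi-\Psi_{<J}).
$$
Take $\epsilon$ small and $J$ large, so that $s_0\int_0^1g<1$ for every $J'$. The second term exceeds $\Psi$ on some interval $[m',1)$. For large $J'$, the first term exceeds $\Psi$ on $[m_0,m']$. So $g$ is as required in Proposition A.7.

If $c<\sqrt\pi/4$, take $g^0=\Psi$. Since $\Psi_{<J'}/\Psi\to1$ uniformly on $(0,m']$, the same $g$ then serves for every $m_0$.

Put $\bar\rho=1-s_0\int_0^1g$ and $D=\lfloor s_0^2/(\alpha\bar\rho)\rfloor=\Theta(\sqrt{\ln N})$. For $k<D$, take $a_k$ from (R1) and set $\rho_k=a_k/k$. Give the remaining mass to degree $D$. Then $\rho_D\to\bar\rho$ and $v_D\to s_0^2$.

By (13), $\sum_{k<D}v_k=O(D^{-0.85})$. This gives (R3), and (R2) for every fixed $\eta$. Finally,
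$$
\frac{f(1)}{s\sqrt{2\ln N}}=\frac s{\alpha\sqrt{2\ln N}}\to\frac{s_0}{\sqrt8\,c}>1,
$$
which gives (R4). Proposition A.7 applies. ∎

**Proof of Theorem 2.2(2).** Suppose the probability of recall is bounded away from zero along a subsequence. Since $s^2=\alpha f(1)$, Lemma A.4(c) forces
$$
f(1)\ge(2-o(1))\alpha\ln N. \tag{14}
$$
Hence $f(1)\to\infty$ and $\liminf s\ge\sqrt8\,c$.

Pass to a further subsequence on which every $\rho_k/s$ converges. Then $f/s$ converges locally uniformly on $[0,1)$ to a profile $g$. By Fatou's lemma,
$$
\int_0^1g\le\frac1{\sqrt8\,c}<\Lambda(m_0).
$$
So $g<\Psi$ somewhere on $[m_0,1)$. By continuity, there are $m_0<r<r'<1$ with $g(r')<\Psi(r)$. Proposition A.6 shows that recall fails w.h.p., a contradiction. ∎

**Proof of Theorem 2.3.** Suppose the claim fails for some $\epsilon$ and every $\delta=1/j$. For probability vectors,
$$
\sum_k|\rho_k-\rho_k^*|=2\sum_k(\rho_k^*-\rho_k)_+,
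$$
and the right side is continuous under coordinatewise limits. So for each large $j$ there is a subsequential limit $\rho^{(j)}$, of mass at most one, on which the right side is at least $\epsilon$. By (14) and Proposition A.6,
$$
\sum_kk\rho_k^{(j)}m^{k-1}\ge\big(\sqrt{\pi/2}-\sqrt8/j\big)\Psi(m)\qquad(1/j<m<1).
$$
Take a further limit point $\rho^{(\infty)}$ as $j\to\infty$. Its series is at least $\sqrt{\pi/2}\,\Psi$ on $(0,1)$ and has integral at most one. By (12), the two functions are equal. Hence $\rho^{(\infty)}=\rho^*$, a contradiction. ∎

**Proof of Theorem 2.4.** As before, (14) holds along any subsequence on which the probability of recall is bounded away from zero. Since $f(1)\le D$, this proves the second claim.

For a single degree $k$, put $\ell=\ln(1/m_0)$. Then (14) gives $k\ge(1+\epsilon/2)\ln\ln N/(2\ell)$ for large $N$. Using $1/\alpha\le\ln N$,
$$
\frac{f(r')}s=\sqrt{k/\alpha}\;r'^{\,k-1}\le\sqrt k\,e^{\ell k/(1+\epsilon/2)}\,r'^{\,k-1}.
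$$
This tends to zero when $r'>m_0$ is close enough to $m_0$. Proposition A.6, with any $r\in(m_0,r')$, gives a contradiction. ∎

**Proof of Theorem 2.5.** A common positive factor does not affect the dynamics, so take $\gamma_k=(\alpha k)^{-1/2}$. Then $v_k=\rho_k$, $s=1$ and $a_k=\rho_k\sqrt{k/\alpha}$.

Let $g=1.05\Psi$ and $s_0=c_0=1$. For $k<D$, take $a_k$ from (R1) and set $\rho_k=a_k\sqrt{\alpha/k}$. By (13), $\sum_kg_k/\sqrt k<\infty$, so $\sum_{k<D}\rho_k\le C\sqrt\alpha$. Give the remaining mass to degree $D$.

Since $\alpha\to2c$, this is a mixture satisfying (R2) when $c$ is small. For large $N$ it also satisfies $a_k\le k$, because $\sum_kg_k/k<0.84$ and $a_D\le\sqrt{D/\alpha}$. For $k<D$ and small $c$,
$$
\sum_{l\le k}lv_l\le\sqrt{\alpha k}\,\big(C\sqrt{\ln k}+k^{1/5}\big)\le k^{0.7},
$$
which is (R3). Finally, for small $c$,
$$
f(1)\ge a_D\ge\tfrac12\sqrt{\ln N/\alpha}\ge2\sqrt{2\ln N},
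$$
which is (R4). Proposition A.7 completes the proof. ∎
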